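# The Long-Run Value of Unknown Finite Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite zero-sum stochastic games whose transition matrix is drawn once from a prior and shown to neither player. No diameter or mixing condition is imposed. If the players observe each other's actions, we prove that a uniform value exists for every Borel prior. This extends the Mertens–Neyman theorem to games that must be learned while they are played.

If each player sees only the states, the rewards and his own actions, we prove that even the limit of the $T$-step values can fail to exist. Two uniformly distributed numbers and one fair bit, entering the transition probabilities polynomially, are enough. With more parameters of this kind, the optimal Bayesian regret is below $\epsilon T$ at infinitely many horizons and above $(1-\epsilon)T$ at infinitely many others. It is also undecidable which player wins in the long run. The construction stores the counters of a program in the widths of the posterior.

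## 1 Introduction

Online reinforcement learning in a stochastic game asks an agent to earn reward against an opponent while it is still finding out how the game moves. In the Bayesian form of the problem, the transition matrix is drawn from a prior, stays fixed, and is never announced. This is the model behind the double Thompson sampling method of Shi et al. (2022), which aims at the long-run value of the game under a bound on its diameter. We ask whether the model has a long-run value at all once that bound is removed.

Regret analyses usually assume that mistakes can be undone. Wei et al. (2017) bound the diameter. Ouyang et al. (2017) and Jafarnia-Jahromi et al. (2024) bound the bias span. Episodic results, such as the minimax bound for posterior sampling of Goo and Hong (2026), rely on resets. With resets, regret stays sublinear when the opponent's actions are hidden (Tian et al., 2021), and even keeps its square-root order (Liu et al., 2026). Without such assumptions, one experiment can affect all later rewards. The best the agent can secure is then the value of the game that includes the learning problem.

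For a known finite game, the $T$-step values converge (Bewley and Kohlberg, 1976). Each player can also nearly guarantee the limit without knowing $T$, which is called a uniform value (Mertens and Neyman, 1981). Games in which both players are equally ignorant of a fixed parameter were treated by Kohlberg and Zamir (1974) and Neyman and Sorin (1998), and for stochastic games by Geitner (2002). These results concern finitely many possible games. They do not extend to general priors by approximation, because arbitrarily fine digits of one transition probability may reveal another.

When a hidden state *moves*, values can oscillate (Ziliotto, 2016) and approximation is undecidable (Madani et al., 2003), although a Doeblin condition gives positive results (Chatterjee et al., 2026). Ziliotto (2021) conjectured that, in finite models, values converge under any monitoring if the hidden part of the state never returns to a value it has left.

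In this paper, we show that the answer depends on whether actions are observed.

- With observed actions, every prior has a uniform value (Theorem 4.4).
- With hidden actions, the values can oscillate over almost all of $[0,1]$ (Theorem 4.7). The state and the reward are public, and the hidden parameters are fixed and uniformly distributed.
- With hidden actions, it is undecidable whether the long-run payoff is near 0 or near 1 (Theorem 4.8).

To our knowledge all three results are new. The second shows that Ziliotto's conjecture cannot be extended to continuous parameters. It does not settle the conjecture for finite priors.

## 2 Preliminaries

### 2.1 Notations

A *frame* consists of finite sets $\mathcal S,\mathcal A,\mathcal B$ and a known reward $r:\mathcal S\times\mathcal A\times\mathcal B\to[0,1]$. Put $S=|\mathcal S|$. A *row* is a triple $e=(s,a,b)$. A *transition matrix* $\theta$ assigns a distribution $\theta_e$ on $\mathcal S$ to each row. A *prior* $\mu$ is a Borel probability measure on transition matrices.

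First $\theta\sim\mu$ is drawn, and neither player is told. At step $t$, in state $s_t$, Player 1 (the agent) and Player 2 (the opponent) simultaneously choose $a_t$ and $b_t$. Player 2 pays $r_t=r(s_t,a_t,b_t)$ to Player 1, and $s_{t+1}\sim\theta_{(s_t,a_t,b_t)}$. For behavior strategies $\sigma,\tau$ and initial state $s$, let
$$J_T(\sigma,\tau;\mu,s)=\mathbb E\Big[\frac1T\sum_{t=1}^T r_t\Big].$$
The $T$-step game is finite and has perfect recall, so it has a value $v_T(\mu,s)$. The discounted payoff is an average of these payoffs:
$$\mathbb E\sum_{t\ge1}\lambda(1-\lambda)^{t-1}r_t=\sum_{T\ge1}\lambda^2T(1-\lambda)^{T-1}J_T. \tag{1}$$
Its value is $v_\lambda(\mu,s)$. We write $\theta$ for the point mass at $\theta$ and omit arguments that are clear.

We use two classical facts about a known matrix $\theta$.

- The discounted game has optimal stationary strategies, and the $T$-step game has optimal Markov strategies (Shapley, 1953).
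- For small $\lambda$, $v_\lambda(\theta,s)$ is a convergent power series in $\lambda^\beta$, where $1/\beta$ is a positive integer. Its limit $v(\theta,s)$ is also the limit of $v_T(\theta,s)$ (Bewley and Kohlberg, 1976).

The optimal Bayesian regret of the agent is
$$\mathrm{Reg}_T=\min_\sigma\max_\tau\,\mathbb E\Big[Tv(\theta,s)-\sum_{t\le T}r_t\Big]=T\Big(\int v(\theta,s)\,d\mu-v_T(\mu,s)\Big).$$

### 2.2 Problem Setting

We compare two kinds of monitoring.

**Assumption 2.1 (Observed actions).** Both players observe all past states and actions.

**Assumption 2.2 (Hidden actions).** Each player observes the states, the rewards and his own actions only.

The long-run guarantees of two strategies are
$$\underline J(\sigma;\mu,s)=\liminf_{T}\min_\tau J_T,\qquad \overline J(\tau;\mu,s)=\limsup_{T}\max_\sigma J_T .$$
For a pair $\pi=(\sigma,\tau)$, put
$$\operatorname{gap}(\pi;\mu,s)=\overline J(\tau;\mu,s)-\underline J(\sigma;\mu,s)\in[0,1].$$

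**Definition 2.3 (Uniform value).** A set $\Pi$ of strategy pairs *solves* $\mu$ if $\inf_{\pi\in\Pi}\operatorname{gap}(\pi;\mu,s)=0$ for every $s$. The game has a *uniform value* if some set solves $\mu$.

In that case $v_T$ converges, and each player can guarantee the limit within any $\epsilon$, at all large horizons, with one strategy. By (1), $v_\lambda$ has the same limit.

For fixed $\pi$ and $s$, the gap is a Borel function of $\mu$, since at each horizon the best reply ranges over finitely many pure strategies. As $J_T$ is linear in $\mu$, Fatou's lemma gives, for any mixture of priors,
$$\operatorname{gap}\Big(\pi;\int\mu^y\,dP(y),s\Big)\le\int\operatorname{gap}(\pi;\mu^y,s)\,dP(y). \tag{2}$$

The negative results need only very regular priors.

**Definition 2.4 (Polynomial prior).** A prior is *polynomial* if the entries of $\theta$ are polynomials with rational coefficients in finitely many independent variables, each uniform on $[0,1]$ or on $\{0,1\}$.

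A standard argument explains why diameter assumptions hide our question. They make $v(\theta,s)$ independent of $s$ (Wei et al., 2017). Player 1 can cut time into blocks of length $H$ and run Exp3 (Auer et al., 2002) over his pure $H$-step strategies. This secures $\min_s v_H(\theta,s)-o(1)$ per step, and Player 2 has the symmetric guarantee. Letting $H$ grow shows that the uniform value is $\int v(\theta)\,d\mu$ under either monitoring. From now on we assume nothing of this kind.

## 3 Method

We first describe the strategies used under Assumption 2.1. Call a row *random* if $\theta_e$ is not $\mu$-almost surely constant. Let $U$ be a nonempty set containing all random rows.

A *record* $R=(R_e)_{e\in U}$ lists, for each row in $U$, the word of next states that it has produced. Its likelihood is
$$\ell_R(\theta)=\prod_{e\in U}\prod_i\theta_e(R_{e,i}).$$
Write $\mu_R$ for the probability measure proportional to $\ell_R\,\mu$. If the normalizing constant is zero, set $\mu_R=\mu$. Whatever the strategies, the posterior after a history of positive probability with record $R$ is $\mu_R$.

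Fix a threshold $N$. A *position* is a pair $x=(R,s)$ in which all words have length at most $N$. It is *terminal* if some word has length $N$. The *record frame* has the positions as states, together with two absorbing states of rewards 0 and 1. Its reward is $r(s,a,b)$ at a nonterminal position and 0 at a terminal one. This frame depends on $U$ and $N$, but not otherwise on $\mu$.

> **Algorithm 1: Staged strategy**
>
> **Input:** $U$, $N$, a strategy $\sigma^0$ in the record frame, and a strategy $\sigma_x$ in the original frame for each terminal position $x$.
>
> 1. Start with the empty record.
> 2. While the position is not terminal, play $\sigma^0$ and update the record.
> 3. On reaching a terminal position $x$, forget the past and play $\sigma_x$ forever.

Treating the arrival of information as absorption goes back to Kohlberg and Zamir (1974). With a continuous prior, a finite record need not determine any row. We will choose $N$ so that the record nevertheless identifies a good continuation strategy.

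### 3.1 Update Rule

The strategy $\sigma^0$ will be a version of the Mertens–Neyman strategy that tolerates small errors in the model. Fix any frame, a matrix $\theta^0$ and $0<\epsilon\le1/4$.

For $\rho>0$, let $u_\rho$ be the discounted value of $\theta^0$ at $\lambda=\rho/(1+\rho)$. Let $x_\rho$ be an optimal stationary strategy of Player 1 in that game. The Bewley–Kohlberg expansion gives $\beta\in(0,1]$ and $C_0$ such that, for small $\rho,\rho'$,
$$\|u_\rho-u_{\rho'}\|_\infty\le C_0|\rho^\beta-\rho'^\beta|. \tag{3}$$
We add a small convex kink at each of the values $u_\rho(i)$:
$$\phi_\rho(y)=y+\frac{\epsilon}{2S}\sum_{i\in\mathcal S}\big(y-u_\rho(i)\big)^+,\qquad F_\rho(s)=\phi_\rho(u_\rho(s)).$$

> **Algorithm 2: Robust update of the discount rate**
>
> **Input:** $\theta^0$, $\epsilon$ and a large number $M$. Set $z_1=M$.
>
> For $t=1,2,\dots$:
>
> 1. Set $\rho_t=z_t^{-1-\beta}$ and play $a_t\sim x_{\rho_t}(s_t)$.
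> 2. Set $\xi_t=r_t-F_{\rho_t}(s_t)+4\epsilon$ and $z_{t+1}=\max\{M,z_t+\xi_t\}$.

The update of $z_t$ is due to Mertens and Neyman (1981). Solan (2003) proved that values are stable under small relative changes of the transitions. The kinks let a single history-dependent strategy withstand all such changes.

### 3.2 Games That Run Programs

We now build the games used under Assumption 2.2. A *program* has finitely many counters, initially zero, and finitely many instructions of three kinds:

- an *increment* of one counter, with a label in $\{0,1\}$ and a successor instruction;
- a *comparison* "$c_i>c_j$?", with $i\ne j$ and one successor for each answer;
- *halt*.

Fix integers $d\ge1$ and $L\ge2$, and put
$$w=\frac{2^d}{2^d+1},\qquad \Lambda=L^5.$$
Call $r_t$ the *share* of Player 1, and $1-r_t$ the share of Player 2.

**Parameters and registers.** Each counter has a main register and a spare register. Each register $X$ has a parameter $p^X\in[0,1]^d$. There is also a secret $k\in\{0,1\}^d$. All coordinates are independent and uniform.

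To *toss* $X$ is to draw $d$ independent bits with means $p^X_1,\dots,p^X_d$ and display them in the next state. The *size* of $X$ is 2 plus the number of its tosses so far. Both players know the sizes, although the state does not store them.

**Tests.** In $\mathrm{Test}(X,Y,\kappa)$, where $X\ne Y$ and $0<\kappa\le1$, one player is the *detector* and the other is the *concealer*. Write $p=p^X$ and $q=p^Y$. At each step the concealer chooses $\alpha,\alpha'\in\{0,1\}^d$, and the detector does one of two things.

- He chooses a pad $\omega\in\{0,1\}^d$. Then independent bits $y_i$ are drawn with
$$\Pr(y_i=1)=\tfrac14\big(1+q_i+\kappa k_i(\alpha_i-p_i)(\alpha_i'-p_i)\big). \tag{4}$$
The next state displays only the bitwise sum $y\oplus\omega$, and the test continues.
- He guesses $k$. The game is then absorbed. His share is $w$ forever if he is right, and 0 forever otherwise.

While the test runs, the detector's share is 0.

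The product in (4) lets the concealer cancel the effect of $k$ up to the *square* of his error about $p$, as in doubly robust estimation. The remainder is visible only if $q$ is known accurately enough.

**Raises.** In each step of $\mathrm{Raise}(X,Y)$, Player 1 says *long*, *short* or *wait*, and Player 2 says *go* or *stop*. The first applicable rule is used.

1. After *long*, $\mathrm{Test}(X,Y,L^{-2})$ starts, with Player 1 as detector.
2. After *go*, $Y$ is tossed and the raise continues.
3. After *short* and *stop*, $\mathrm{Test}(X,Y,L^{-1})$ starts, with Player 2 as detector.
4. Otherwise the raise is complete.

**Execution.** The game begins by tossing each main register $\Lambda-2$ times, with reward 0. It then follows the program.

- An increment of a counter with main register $X$ and spare register $X'$ consists of $\mathrm{Raise}(X,X')$ followed by $\mathrm{Raise}(X',X)$. The reward throughout is the label of the instruction.
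- A comparison "$c_i>c_j$?" takes one step, with reward 0, in which both players answer. If they agree, that branch is taken. Otherwise $\mathrm{Test}(X,Y,L^{-1})$ starts, where $X$ and $Y$ are the main registers of $c_j$ and $c_i$ respectively. The player who answered yes is the detector.
- Halt is an absorbing state with reward 1.

The state holds the current instruction or test, its stage, and the last displayed string. Duplicating actions makes the action sets the same in all states. The result is a finite frame with a polynomial prior. The reward depends only on the state, so it carries no further information.

## 4 Main Results

### 4.1 Convergence under Observed Actions

Assumption 2.1 holds in this subsection. Lemmas 4.1 and 4.2 show that countably many strategies suffice for all known games. Lemma 4.3 uses countability to select a continuation from finitely many observations. Theorem 4.4 follows by induction on the number of random rows.

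**Lemma 4.1.** *For large $M$, the strategy $\sigma$ of Algorithm 2 satisfies $\underline J(\sigma;\theta,s)\ge v(\theta^0,s)-6\epsilon$ for every $s$ and every $\theta$ with*
$$|\theta_e(s')-\theta^0_e(s')|\le\frac{\epsilon}{8S}\,\theta^0_e(s')\quad\text{for all }e,s'. \tag{5}$$

*Proof.* Fix $\rho$, a state $s$ and an action $b$. Let Player 1 play $x_\rho(s)$. Write $\bar r$ for the expected reward, $s'$ for the next state, and $\Delta=u_\rho(s')-u_\rho(s)$. Optimality of $x_\rho$ gives
$$\mathbb E_{\theta^0}\Delta\ge\rho\,(u_\rho(s)-\bar r).$$

The function $\phi_\rho$ is convex, with slopes in $[1,1+\epsilon/2]$. Its slope jumps by at least $\epsilon/(2S)$ at $u_\rho(s)$. If $g$ is the average of its two slopes there, then
$$F_\rho(s')-F_\rho(s)\ge g\Delta+\frac{\epsilon}{4S}|\Delta|,\qquad |F_\rho(s')-F_\rho(s)|\le2|\Delta|.$$
By (5), replacing $\theta^0$ with $\theta$ changes the expectation of $F_\rho(s')-F_\rho(s)$ by at most $\frac{\epsilon}{4S}\mathbb E_{\theta^0}|\Delta|$. Since $u_\rho\le F_\rho\le u_\rho+\epsilon/2$, we get
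$$\mathbb E_\theta[F_\rho(s')-F_\rho(s)]\ge g\rho\,(u_\rho(s)-\bar r)\ge\rho\,(F_\rho(s)-\bar r-\epsilon). \tag{6}$$

The rest is the argument of Mertens and Neyman. Put $\rho(z)=z^{-1-\beta}$ and $\Psi(z)=z^{-\beta}/\beta$, so that $\Psi'=-\rho$. We have $\|F_\rho-F_{\rho'}\|_\infty\le2\|u_\rho-u_{\rho'}\|_\infty$. So (3) gives $\|F_{\rho(z')}-F_{\rho(z)}\|_\infty=O(z^{-1-\beta-\beta^2})$ when $|z'-z|\le2$. For large $M$ and all such $z,z'\ge M$, it follows that
$$\|F_{\rho(z')}-F_{\rho(z)}\|_\infty\le\epsilon\rho(z),\qquad \Psi(z)-\Psi(z')\ge\rho(z)(z'-z-\epsilon). \tag{7}$$
We also take $M$ so large that $\Psi(M)\le\epsilon$ and $\|u_{\rho(M)}-v(\theta^0)\|_\infty\le\epsilon$.

Let $\Phi_t=F_{\rho_t}(s_t)-\Psi(z_t)$. Note that $|\xi_t|\le2$, $|z_{t+1}-z_t|\le2$ and $z_{t+1}-z_t\ge\xi_t$. Against any opponent, (6) and (7) give
$$\mathbb E[\Phi_{t+1}-\Phi_t\mid\text{past}]\ge\epsilon\rho_t .$$
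Hence $\mathbb E F_{\rho_t}(s_t)\ge\Phi_1\ge v(\theta^0,s_1)-2\epsilon$. Since $\Phi_t$ stays in an interval of length less than 2, also $\mathbb E\sum_t\rho_t\le2/\epsilon$. So the expected number of times with $z_t=M$ is at most $2/(\epsilon\rho(M))$.

Finally, $\xi_t\ge z_{t+1}-z_t-2\cdot\mathbf 1\{z_{t+1}=M\}$. Summing and using $z_{T+1}\ge z_1$ yields
$$\mathbb E\sum_{t\le T}r_t\ge T\big(v(\theta^0,s_1)-6\epsilon\big)-\frac4{\epsilon\rho(M)}.\qquad\square$$

**Lemma 4.2.** *For every frame, some countable set of strategy pairs solves every point-mass prior.*

*Proof.* Apply Lemma 4.1 to each player. For every $\theta^0$ and $\epsilon$, this gives a pair whose gap is at most $12\epsilon$ on the set (5). That set is a neighborhood of $\theta^0$ among the matrices with the same zero entries. There are finitely many zero patterns, and each defines a separable metric space. So countably many of these neighborhoods cover all matrices. Collect the corresponding pairs for $\epsilon=1/4,1/5,\dots$ $\square$

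**Lemma 4.3.** *Let $\Pi=\{\pi_1,\pi_2,\dots\}$ solve every prior with fewer than $h$ random rows. Let the random rows of $\mu$ lie in a set $U$ with $|U|=h$, and let $\epsilon>0$. There are a threshold $N$ and a pair $\pi_x\in\Pi$ for each terminal position $x=(R,s)$ such that, under all strategies,*
$$\sum_x\Pr(x\text{ is the first terminal position reached})\,\operatorname{gap}(\pi_x;\mu_R,s)\le2\epsilon. \tag{8}$$

*Proof.* Give each row $e\in U$ an infinite tape. Conditionally on $\theta$, all letters are independent, and those on tape $e$ have law $\theta_e$. The $i$-th use of the row moves to the $i$-th letter. The joint law of $\theta$ and the tapes does not depend on the strategies.

*Ideal continuations.* For nonempty $I\subseteq U$, let $\mu^y$ be a regular conditional law of $\theta$ given $\theta_I=y$. Choose the version so that only rows in $U\setminus I$ can be random. For a record $R'$ on $U\setminus I$, the posterior $\mu^y_{R'}$ has fewer than $h$ random rows. Therefore
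$$\iota(I,R',s;y)=\min\{i:\operatorname{gap}(\pi_i;\mu^y_{R'},s)\le\epsilon\}$$
is a well-defined Borel function of $y$.

*Predicting them.* By the law of large numbers, $\theta_I$ is almost surely a function of the tapes in $I$. By martingale convergence, the integer $\iota(I,R',s;\theta_I)$ can therefore be predicted from the first $n$ letters of those tapes, with error probability tending to zero as $n\to\infty$.

Set $N_0=1$. For $j=0,\dots,h-1$, consider the finitely many triples $(I,R',s)$ in which every word of $R'$ is shorter than $N_j$. Choose $N_{j+1}>N_j$ and predictors for these triples, each reading the first $N_{j+1}$ letters of the tapes in $I$, such that all are correct with probability at least $1-\epsilon/h$. Then
$$\Pr(\text{some predictor at some level is wrong})\le\epsilon. \tag{9}$$
Put $N=N_h$.

*Choosing a predictor.* At a terminal position $x=(R,s)$, some word has length $N_h$. The lengths of the other $h-1$ words miss at least one of the $h$ intervals $[N_j,N_{j+1})$. Take the least such $j$. Let $I$ consist of the rows whose words have length at least $N_{j+1}$, and let $R'$ be the rest of the record.

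Then $I$ is nonempty, and every word of $R'$ is shorter than $N_j$. So the level-$j$ prediction $\hat\iota$ for $(I,R',s)$ is defined and can be read from $R$. Set $\pi_x=\pi_{\hat\iota}$.

The likelihood of the words in $I$ depends only on $\theta_I$. So, for a reachable $x$, the conditional law of $\theta$ given $\theta_I=y$ under $\mu_R$ is $\mu^y_{R'}$. By (2),
$$\operatorname{gap}(\pi_x;\mu_R,s)\le\epsilon+\mu_R\{\theta:\iota(I,R',s;\theta_I)\ne\hat\iota\}.$$
Weight this by the probability of stopping at $x$ and sum. The last terms add up to the probability that play stops and the chosen predictor is wrong. By (9), this is at most $\epsilon$. $\square$

**Theorem 4.4.** *Under Assumption 2.1, every finite frame with every Borel prior has a uniform value. In particular, $v_T$ and $v_\lambda$ have a common limit, and $\mathrm{Reg}_T/T$ converges. Moreover, one countable set of strategy pairs, depending only on the frame, solves all priors.*

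*Proof.* We construct countable sets $\Pi_h$ that solve all priors with at most $h$ random rows. Lemma 4.2 gives $\Pi_0$.

Let $\Pi_h$ consist of all pairs in which both players use Algorithm 1 with the following data:

- a set $U$ of $h$ rows and a threshold $N$;
- a pair $(\sigma^0,\tau^0)$ from the countable set that Lemma 4.2 gives for the record frame;
- a pair $(\sigma_x,\tau_x)\in\Pi_{h-1}$ for each of the finitely many terminal positions.

This set is countable and does not depend on the prior.

Fix a prior $\mu$ with at most $h$ random rows, an initial state and $\epsilon>0$. Choose $U$ containing those rows, and take $N$ and $\pi_x=(\sigma_x,\tau_x)$ from Lemma 4.3. For terminal $x=(R,s)$ put
$$W(x)=\underline J(\sigma_x;\mu_R,s),\qquad \delta(x)=\operatorname{gap}(\pi_x;\mu_R,s).$$

Define a known game $G$ on the record frame. At a nonterminal position $(R,s)$, the actions $(a,b)$ draw the next state from $\int\theta_{(s,a,b)}\,d\mu_R$, and the record is updated. A terminal position $x$ moves to the absorbing state of reward 1 with probability $W(x)$, and otherwise to that of reward 0.

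By Lemma 4.2, choose $(\sigma^0,\tau^0)$ with gap at most $\epsilon$ in $G$ at the initial position. Let $(\sigma,\tau)\in\Pi_h$ be the resulting pair.

Up to the first terminal position, play has the same law in $G$ and in the original game. After that, the original game continues with prior $\mu_R$. There are finitely many terminal positions, so one constant $C$ has the following property for all $x$ and $n$. In $n$ steps, $\sigma_x$ earns in expectation at least $n(W(x)-\epsilon)-C$, and $\tau_x$ concedes at most $n(W(x)+\delta(x)+\epsilon)+C$.

Using (8), we obtain for all $\sigma',\tau'$ and $T$
$$J_T(\sigma,\tau')\ge J^G_T(\sigma^0,\tau')-\epsilon-\frac CT,\qquad J_T(\sigma',\tau)\le J^G_T(\sigma',\tau^0)+3\epsilon+\frac{C+1}T .$$
Thus $(\sigma,\tau)$ has gap at most $5\epsilon$, and $\Pi_h$ solves $\mu$. Taking $h$ to be the total number of rows finishes the proof. $\square$

### 4.2 Regret Analysis under Hidden Actions

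Assumption 2.2 now holds, and the games are those of Section 3.2. We first show that a test compares one size with the square of another. We then show that either player can use tests to enforce the program.

Fix $d$, the number of registers and $0<\epsilon<1/4$. Before a test, transitions depend on the parameters only through the displayed tosses. So, given the whole past including both players' actions, all coordinates remain independent and $k$ remains uniform.

A coordinate of a register of size $n$ then has a Beta law whose two parameters are at least 1 and sum to $n$. If its mean is $\bar p$, its variance is
$$\frac{\bar p(1-\bar p)}{n+1}\le\frac1{4n}.$$

Along an infinite sequence of tosses, the posterior means lie in $(0,1)$ and converge almost surely to a point of $(0,1)$. So there is $\gamma>0$ such that, with probability at least $1-\epsilon$, all posterior means stay in $[\gamma,1-\gamma]$ after any number of tosses. This $\gamma$ does not depend on $L$, the program or the strategies. Call a past *regular* if all its current posterior means lie in this interval.

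A log-concave density on the line is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). After a regular past the variance above is at least $\gamma/(4n)$. Hence
$$\text{the posterior density at size } n \text{ is at most } K\sqrt n,\qquad K=2/\sqrt\gamma. \tag{10}$$

From now on, $n$ is the size of $X$ and $m$ is the size of $Y$ in any test or raise.

**Lemma 4.5.** *There is an integer $L\ge2$, depending only on $d$, $\epsilon$ and the number of registers, such that the following holds in $\mathrm{Test}(X,Y,\kappa)$ for all $\kappa\in(0,1]$. Probabilities are conditional on the past at the start of the test, and the other player's strategy is arbitrary.*

*(i) If $m\le n^2/(L\kappa^2)$, the concealer has a strategy under which, after a regular past, a correct guess is ever made with probability at most $2^{-d}+\epsilon$.*

*(ii) If $m\ge Ln^2/\kappa^2$, the detector has a strategy that ends the test within $\epsilon(m-2)$ steps. After a regular past, its guess is correct with probability at least $1-\epsilon$.*

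*Proof.* Let $\bar p_i,\bar q_i$ be the posterior means at the start of the test.

(i) At every step, the concealer draws all the bits $\alpha_i,\alpha'_i$ independently, with mean $\bar p_i$. The detector does not see them. Given the parameters, the bits $y_i$ are then independent across coordinates and steps, with means $(1+\zeta_i)/4$, where
$$\zeta_i=q_i+\kappa k_i(\bar p_i-p_i)^2 .$$
So everything the detector sees before guessing depends on the parameters only through $\zeta$.

Shifting a unimodal density $f$ by $x$ moves it by at most $|x|\sup f$ in total variation. By (10) and independence, the law of $\zeta$ given any value of $k$ is within total variation
$$d\cdot K\sqrt m\cdot\frac{\kappa}{4n}\le\frac{dK}{4\sqrt L}$$
of the law of $q$. If $\zeta$ were replaced by $q$, the guess would be independent of $k$, and so correct with probability at most $2^{-d}$. It suffices to take $dK/(4\sqrt L)\le\epsilon$.

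(ii) The detector uses fresh uniform pads for $N=\lceil\epsilon m/4\rceil$ steps and then guesses. Since $m\ge L$, we have $N+1\le\epsilon(m-2)$ for large $L$.

The displayed strings are independent uniform noise. So the concealer's sequence of actions is independent of the parameters. Given that sequence and the parameters, the bits $y_{t,i}$ are independent with the means (4). The detector recovers these bits from his pads and computes
$$Z_i=\frac4N\sum_{t=1}^Ny_{t,i}-1-\bar q_i .$$
We can write $Z_i=\kappa k_iQ_i(p_i)+E_i$, where
$$Q_i(x)=\frac1N\sum_{t=1}^N(\alpha_{t,i}-x)(\alpha'_{t,i}-x),\qquad \mathbb E E_i^2\le\frac1{4m}+\frac4N\le\frac{17}{\epsilon m}.$$

For a constant $\eta>0$, he guesses $k_i=1$ exactly when $|Z_i|>\kappa\eta/n$. This is correct unless $|E_i|>\kappa\eta/n$ or $|Q_i(p_i)|\le2\eta/n$. By Chebyshev's inequality, the first event has probability at most $17/(\epsilon L\eta^2)$.

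Whatever the concealer does, $Q_i$ is a monic quadratic independent of $p_i$. In the second event, $p_i$ is therefore within $\sqrt{2\eta/n}$ of one of its two complex roots. By (10), this has probability at most $4K\sqrt{2\eta}$.

Choose $\eta$ so that $4dK\sqrt{2\eta}\le\epsilon/2$. Then choose $L$ so that $17d/(\epsilon L\eta^2)\le\epsilon/2$. A union bound over the coordinates finishes the proof. $\square$

Fix this $L$. Say that a test *favors* the concealer in case (i) and the detector in case (ii). For the tests in our games, these conditions read as follows.

| Origin of the test | Detector | Favors the concealer if | Favors the detector if |
|---|---|---|---|
| *long* | Player 1 | $m\le L^3n^2$ | $m\ge L^5n^2$ |
| *short* | Player 2 | $m\le Ln^2$ | $m\ge L^3n^2$ |
| comparison | whoever said yes | $m\le Ln^2$ | $m\ge L^3n^2$ |

Call a history *faithful* if it has not entered a test and satisfies three conditions:

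- every completed raise ended with $n^2\le m\le\Lambda n^2$;
- any raise in progress has $m\le\Lambda n^2$;
- every comparison took the correct branch.

Let $\mathcal T_i$ be the set of times $t$ at which every faithful history $(s_1,\dots,s_t)$ gives Player $i$ the share 1.

**Lemma 4.6.** *Each Player $i$ has a strategy whose expected total share in the first $T$ steps, for every $T$ and against every strategy, is at least*
$$(w-2\epsilon)\,\big|\mathcal T_i\cap[1,T]\big|-\epsilon T .$$

*Proof.* Consider one counter in a faithful history. Let $n_0=\Lambda$, and let $n_j$ be the size produced by its $j$-th raise. From $n_j^2\le n_{j+1}\le\Lambda n_j^2$ we get $\Lambda^{2^j}\le n_j\le\Lambda^{2^{j+1}-1}$. So, between instructions, a counter of value $c$ has a main register whose size lies in
$$\big[\Lambda^{4^c},\ \Lambda^{2\cdot4^c-1}\big]. \tag{11}$$
Also, every raise starts with $m\le n$.

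In a comparison whose true answer is yes, (11) gives $m\ge\Lambda^2n^2$. If the true answer is no, it gives $m\le n^2$. A disputed comparison therefore favors the player who answered correctly.

Define the *honest* strategies as follows.

- Both players answer comparisons correctly.
- In a raise, Player 1 says *short* if $m\le Ln^2$, *long* if $m\ge L^5n^2$, and *wait* otherwise.
- In a raise, Player 2 says *go* until $m=L^3n^2$, and then *stop*.
- In a test, each uses the strategy of Lemma 4.5 for his role.

Suppose one player is honest. By the table and induction on time, the history stays faithful until a test starts, and any test that starts favors him.

Now credit the honest player with the share 1 whenever he is the detector in a running test. A test that starts by time $T$ has $m-2\le T$. So this adds at most $\epsilon T$ to his total.

Fix $t\in\mathcal T_i$. If no test has started by time $t$, his share is 1. Suppose instead that one has started after a regular past. As detector, his credited share at time $t$ has conditional expectation at least $w(1-\epsilon)\ge w-\epsilon$. As concealer, it has conditional expectation at least
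$$1-w(2^{-d}+\epsilon)\ge w-\epsilon,$$
because $w(1+2^{-d})=1$.

A test starts after an irregular past with probability at most $\epsilon$. So the expected credited share at time $t$ is at least $w-2\epsilon$. Shares are nonnegative at all other times. Summing and removing the credit proves the claim. $\square$

**Theorem 4.7.** *Let $d\ge1$ and $\delta>0$. There is a finite frame with a polynomial prior in $2d$ uniform real variables and $d$ fair bits such that, under Assumption 2.2,*
$$\liminf_{T\to\infty}v_T\le\frac1{2^d+1}+\delta,\qquad \limsup_{T\to\infty}v_T\ge\frac{2^d}{2^d+1}-\delta .$$
*The same bounds hold for $v_\lambda$ as $\lambda\to0$. Moreover,*
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T}T\le\frac1{2^d+1}+\delta,\qquad \limsup_{T\to\infty}\frac{\mathrm{Reg}_T}T\ge1-\frac2{2^d+1}-\delta .$$

Already for $d=1$ and $\delta<1/6$, there is no limit value.

*Proof.* Take $3\epsilon\le\delta$. Use the program with one counter and two increments, labelled 1 and 0, each the successor of the other. It starts with the increment labelled 1.

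Fix $c$ and put $H=\Lambda^{4^c}$. In a faithful history, the initial tosses and the first $c$ increments use at most $H^2/\Lambda$ tosses of each of the two registers, and $2c$ further steps. This is fewer than $H^2$ steps in total. By (11), the next increment cannot finish before the main register has been tossed $H^4-2$ times.

Thus all times in $(H^2,H^4-2]$ lie in $\mathcal T_1$ if $c$ is even, and in $\mathcal T_2$ if $c$ is odd. By Lemma 4.6, the corresponding honest player secures an average share of at least $w-3\epsilon-o(1)$ as $c\to\infty$, simultaneously for all $T\in[H^{5/2},H^{7/2}]$.

Taking $T=H^3$ gives the bounds on $v_T$. For $\lambda=H^{-3}$, the weights in (1) give this range of horizons mass $1-o(1)$. This gives the bounds on $v_\lambda$.

If $\theta$ is known, so is $k$. Player 1 can then say *long* at the first opportunity and guess correctly. Hence $w\le v(\theta)\le1$, and the regret bounds follow from those on $v_T$. $\square$

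**Theorem 4.8.** *Fix $0<\delta<1/2$. Under Assumption 2.2, no algorithm can take a finite frame with rational rewards, an initial state and a polynomial prior, and distinguish the following cases:*

*(a) Player 1 has a strategy with $\underline J\ge1-\delta$;*

*(b) Player 2 has a strategy with $\overline J\le\delta$.*

*This holds with a number of unknown parameters that depends only on $\delta$.*

*Proof.* It is undecidable whether a two-counter machine started from zero halts (Minsky, 1967). Represent each of its counters as a difference $c^+-c^-$ of two nondecreasing counters. A decrement becomes an increment of $c^-$, and a test for positivity becomes "$c^+>c^-$?". This gives a program with four counters. Label all its increments 0.

Choose $d$ and $\epsilon$ with $w-3\epsilon\ge1-\delta$, and take $L$ from Lemma 4.5 for eight registers. These constants do not depend on the machine, so the game is computable from the machine.

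If the machine halts, faithful histories reach the halting state within a bounded time. Then $\mathcal T_1$ contains all large times, and Lemma 4.6 gives (a). If it does not halt, $\mathcal T_2$ contains all times, and Lemma 4.6 gives (b). $\square$

## 5 Conclusion

With observed actions, a finite stochastic game with an unknown transition matrix has a uniform value for every prior. Each player can nearly attain it without knowing the horizon, even when exploration is irreversible. With hidden actions, the relative precision of two posteriors can decide the game however accurate both have become. These precisions form an unbounded memory, which is enough to destroy convergence and to simulate any computation.

Several questions remain open. Theorem 4.4 gives neither a rate nor an efficient algorithm. The counterexamples hide both players' actions and tie parameters across rows, so they do not cover one-sided monitoring or independent row priors. They also use continuous parameters in an essential way, and we have not settled the case of finite priors with hidden actions.
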